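\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mat}[1]{{\mathbf #1}}
\newcommand{\ens}{\mathrm{E}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Superlinear Lower Bounds for Parallel Systematic Encoding of Random Regular LDPC Codes with Generic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
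\maketitle

\begin{abstract}
Nozaki showed that the cutsize of the hypergraph of a low-density parity-check (LDPC) code limits the parallelism of one particular encoding algorithm.
This paper limits the parallelism of all systematic linear encoders.
We consider the $(\gamma,\delta)$-regular ensemble of length $n$ with fixed $\delta>\gamma\ge3$.
The non-zero entries of the parity check matrix are drawn from a sufficiently large set in a field whose characteristic is zero or exceeds $2^{n^3}$.
With high probability, every systematic linear encoder of depth $d$ needs $\Omega(n\log n/\log(d\log n))$ operations, whatever information set and preprocessing it uses.
Hence such an encoder with $O(n)$ operations has processing time $n^{\Omega(1)}$ on any number of processors.
For constant depth we obtain the bound $\Omega(n^{1+1/d}/\log n)$ over sufficiently large fields of every characteristic.
The bounds do not cover binary codes.
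\end{abstract}

\section{Introduction}
A low-density parity-check (LDPC) code \cite{gallager} is the kernel of a sparse $m\times n$ matrix $\mat H$.
A systematic encoder splits the columns as $(\mat H_P\ \mat H_I)$ with $\mat H_P$ non-singular, and maps a message $\bs u$ to the parity part
\begin{equation}
 \bs p=-\mat H_P^{-1}\mat H_I\bs u. \label{eq:enc}
\end{equation}
Richardson and Urbanke \cite{RU} evaluate \eqref{eq:enc} by approximate triangulation.
Nozaki \cite{nozaki15} makes $\mat H_P$ block diagonal, so that $K$ processors can share the work.
To analyze the resulting processing time, Nozaki \cite{nozaki16} bounded $K$ through the minimum cutsize of the hypergraph of $\mat H$, and found regular ensembles in which even $K=2$ is impossible.

That obstruction concerns a single algorithm.
It leaves open whether some other encoder combines few operations with a short processing time.
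Minimum distance alone cannot exclude this, since Spielman's asymptotically good codes have encoders of linear size and logarithmic depth \cite{spielman}.
To our knowledge, no superlinear lower bound at logarithmic depth was known for any LDPC ensemble, over any field.

This paper proves such a bound for every regular ensemble of positive rate with column weight at least three, when the non-zero entries of $\mat H$ are generic and the characteristic is zero or very large.
Every linear circuit of depth $d$ that evaluates \eqref{eq:enc} has size $\Omega(n\log n/\log(d\log n))$.
This is superlinear whenever $d=n^{o(1)}$.
The choice of $\mat H_P$, the wiring and the constants of the circuit may all depend on the code.

The proof has four steps:
(1) we bound a directed cutsize of the Tanner graph;
(2) we use this bound to contract $\mat H_P$ to a much smaller matrix $\mat A$ that keeps $\Omega(n)$ free entries;
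(3) we find $n^{\Omega(n)}$ choices of $\mat A$ whose regularized inverses are far apart at one of many scales;
(4) we turn these choices into more independent low-degree polynomials than a small shallow circuit can support.

The closest earlier work is that of Shoup and Smolensky \cite{SS}; see also \cite{KV}.
They introduced the count used in step (4), and proved size--depth bounds for polynomial evaluation at suitable points.
Routing a fixed hard matrix through a Tanner graph costs a factor $\log n$, which cancels their gain at logarithmic depth.
Steps (2) and (3) avoid this loss and are the main contribution.
They borrow from the construction of large minors in random regular graphs \cite{FKO}, from the local semicircle law \cite{EKYY}, and from the tensor power method for rank \cite{alon}.
G\'al et al.\ \cite{gal} proved slightly superlinear lower bounds for all good binary codes at constant depth.
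On the algorithmic side, block triangulation is studied in \cite{iketo}, and a claimed linear-time encoder for all LDPC codes is refuted in \cite{DDS}.
Over large fields, the block Krylov method of \cite{EGGSV} evaluates \eqref{eq:enc} with $n^{3/2}(\log n)^{O(1)}$ operations after preprocessing.

Section \ref{sec:pre} fixes the model.
Section \ref{sec:main} states the main theorem and reduces it to a count of independent monomials.
Section \ref{sec:contract} contracts the Tanner graph, and Section \ref{sec:growth} completes the count.
Section \ref{sec:const} treats constant depth, and Section \ref{sec:conc} lists what remains open.

\section{Preliminaries \label{sec:pre}}
Here we define the codes and the encoders, and recall some standard tools.

\subsection{Regular LDPC Ensemble with Labels}
Fix integers $\delta>\gamma\ge3$, and put $\xi=\gamma n=\delta m$.
A Tanner graph $\mathtt G\in\ens(n,\gamma,\delta)$ has $n$ variable nodes with $\gamma$ sockets each and $m$ check nodes with $\delta$ sockets each.
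Its $\xi$ edges form a uniformly random matching between the two sets of sockets.
The phrase \emph{with high probability} (w.h.p.) refers to $n\to\infty$.
Implied constants depend only on $\gamma$ and $\delta$, and $\log$ is the natural logarithm.

A \emph{labeling} over a field $\mathbb F$ is a vector $\bs x\in\mathbb F^{\xi}$ indexed by the edges.
An entry of $\mat H(\bs x)$ is the sum of the labels of the edges that join the corresponding check and variable nodes.
A \emph{parity set} is a set $P$ of $m$ variable nodes that has a perfect matching with the check nodes.
Equivalently, $\det\mat H_P(\bs x)$ is not the zero polynomial.
Parity sets exist by Hall's theorem.
We write
\[
 \mat T_P(\bs x):=-\mat H_P(\bs x)^{-1}\mat H_I(\bs x).
\]
By Cramer's rule, each entry of $\mat T_P$ is, up to sign, an $m\times m$ minor of $\mat H$ divided by $\det\mat H_P$.

\subsection{Systematic Linear Encoders}
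\begin{definition}[Layout and encoder]
A \emph{layout} consists of a parity set $P$ and a directed acyclic graph with $n-m$ input nodes of in-degree zero and $m$ output nodes.
Its \emph{size} $S$ is the number of arcs, called \emph{wires}.
Its \emph{depth} is the least $d\ge1$ such that every path has at most $d$ wires.
Once a constant is assigned to each wire, every non-input node computes the corresponding linear combination of its predecessors.
The layout \emph{encodes} $\bs x$ if $\mat H_P(\bs x)$ is non-singular and some constants make it compute $\bs u\mapsto\mat T_P(\bs x)\bs u$.
The layout with these constants is a \emph{systematic linear encoder}.
\end{definition}

Fan-in is unbounded, and the work of finding the layout and the constants is not counted.
If $K$ processors perform additions and multiplications by precomputed constants for $d$ steps, we get a layout of size $O(Kd)$ and depth at most $d$.
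The encoders of \cite{RU,nozaki15,iketo} have this form.

\subsection{Standard Tools}
The Schwartz--Zippel lemma states that a non-zero polynomial of degree $k$ vanishes on at most a fraction $k/|\Lambda|$ of $\Lambda^\xi$, for any finite $\Lambda\subseteq\mathbb F$.

By Hoffman's theorem \cite[Ch.~11]{schrijver}, a digraph has a circulation with all values in $[1,U]$, where $U\ge1$, if every vertex set has at most $U$ times as many entering arcs as leaving arcs.
Under integer capacities on arcs and vertices, a linear function of a non-negative circulation is maximized by an integral circulation.

Let $\bs g$ be a standard Gaussian vector and $\varphi$ a smooth real Lipschitz function.
The Poincar\'e inequality states that $\mathrm{Var}\,\varphi(\bs g)\le\expect\|\nabla\varphi\|^2$.
If $\varphi$ is $\ell$-Lipschitz, then $\Pr[|\varphi-\expect\varphi|>r]\le2e^{-r^2/(2\ell^2)}$; see \cite{BLM}.
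For matrices and tensors, $\|\cdot\|$ is always the Frobenius norm.

\section{Condition for Parallel Encoding \label{sec:main}}
This section derives a necessary condition on the size and depth of an encoder.
It rests on the following count, which is proved in Sections \ref{sec:contract} and \ref{sec:growth}.

\begin{proposition} \label{prop:dim}
There is $c_0>0$ such that w.h.p.\ the following holds for every parity set $P$.
Among the monomials of degree at most $n\log^{18}n$ in the entries of $\mat T_P(\bs x)$, at least $n^{c_0n}$ are linearly independent over $\mathbb Q$ as rational functions of $\bs x$.
\end{proposition}

\begin{theorem} \label{the:main}
Fix $\delta>\gamma\ge3$.
There is $c>0$ such that w.h.p.\ $\mathtt G\in\ens(n,\gamma,\delta)$ has the following property.
For every layout whose size $S$ and depth $d$ satisfy
\begin{equation}
 S\le\frac{c\,n\log n}{\log(d\log n)}, \label{eq:small}
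\end{equation}
there is a non-zero polynomial $\Phi\in\mathbb Z[\bs x]$ that vanishes at every labeling, over any field, that the layout encodes.
The degree of $\Phi$ is at most $n^3$, and its coefficients have absolute value less than $2^{n^3}$.
\end{theorem}
\begin{IEEEproof}
Put $t=\lfloor n\log^{18}n\rfloor$, $h=\lceil n^{c_0n}\rceil$ and $c=\min\{1,c_0/40\}$.
Take $h$ independent monomials from Proposition \ref{prop:dim}.

Regard the $S$ wire constants as indeterminates.
An entry of the matrix computed by the layout is a sum over at most $2^S$ paths of products of at most $d$ constants.
Substitute this matrix into the $h$ monomials.
Each becomes a polynomial of degree at most $dt$ with integer coefficients in $[0,2^{St}]$.
Let $S_0$ be the right side of \eqref{eq:small}.
Since $(e+edt/S)^S$ increases with $S$, the number of coefficients is, for large $n$, at most
\[
 \binom{S+dt}{S}\le\Bigl(e+\frac{edt}{S_0}\Bigr)^{S_0}\le(d\log n)^{20S_0}=n^{20cn}\le\sqrt h .
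\]
Thus the $2^h$ subset sums of these polynomials take at most $(h2^{St}+1)^{\sqrt h}<2^h$ values, and two of them coincide.
(This use of the pigeonhole principle follows Strassen \cite{strassen}.)
We obtain a non-trivial combination $F$ of the $h$ monomials, with coefficients $0,\pm1$, that vanishes on every matrix computed by the layout.

Set $\Phi=(\det\mat H_P)^tF(\mat T_P)$.
It is non-zero by independence, and it is an integer polynomial of degree $mt$ by Cramer's rule.
It vanishes at every encoded labeling.
The absolute values of the coefficients of an $m\times m$ minor of $\mat H$ sum to at most $\gamma^m$.
Hence the coefficients of $\Phi$ are at most $h\gamma^{mt}<2^{n^3}$ in absolute value.
\end{IEEEproof}

\begin{corollary} \label{cor:main}
Let $\mathbb F$ have characteristic zero or characteristic larger than $2^{n^3}$.
Draw $\mathtt G$ from $\ens(n,\gamma,\delta)$, and draw the labels independently and uniformly from a finite set of at least $2^{n^3}$ non-zero elements of $\mathbb F$.
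Then w.h.p.\ every systematic linear encoder of the code satisfies
\[
 S>\frac{c\,n\log n}{\log(d\log n)}.
\]
In particular, $S\le Cn$ implies $d\ge n^{c/C}/\log n$, and $d=(\log n)^{O(1)}$ implies $S=\Omega(n\log n/\log\log n)$.
\end{corollary}
\begin{IEEEproof}
Apart from unused isolated nodes, there are $2^{O(n^2\log n)}$ layouts of size at most $n^2$.
For each layout satisfying \eqref{eq:small}, the polynomial $\Phi$ remains non-zero over $\mathbb F$.
It vanishes at the random labeling with probability at most $n^32^{-n^3}$.
A union bound finishes the proof.
\end{IEEEproof}

\begin{remark}
Theorem \ref{the:main} also applies to fields of polynomial size when the layout is chosen from the Tanner graph alone.
A non-zero coefficient of $\Phi$ has fewer than $n^3$ prime divisors.
In every other characteristic, a fixed layout satisfying \eqref{eq:small} encodes at most a fraction $n^3/(q-1)$ of the labelings by non-zero elements of $\mathbb F_q$.
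The exceptional primes may depend on the layout, and we cannot exclude that $2$ is one of them.
\end{remark}

\section{Contraction of the Tanner Graph \label{sec:contract}}
In this section we show that a submatrix of $\mat T_P$ degenerates to the inverse of a smaller matrix with $\Omega(n)$ free entries.

\subsection{Two Properties of the Ensemble}
\begin{lemma} \label{lem:sparse}
For every $\theta>0$ there is $\lambda(\theta)\in(0,1/2)$ such that w.h.p.\ every set of $k\le2\lambda(\theta)m$ nodes of $\mathtt G$ spans at most $(1+\theta/2)k$ edges.
\end{lemma}
\begin{IEEEproof}
A set of $k$ nodes has at most $\delta k$ sockets.
Any $r$ given variable sockets are all joined to its check sockets with probability at most $(k/m)^r$.
So the expected number of violating sets of size $k$ is at most $(2en/k)^k2^{\delta k}(k/m)^{(1+\theta/2)k}=\bigl(O(1)(k/m)^{\theta/2}\bigr)^k$.
The sum over $k$ is $o(1)$ if $\lambda(\theta)$ is small.
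\end{IEEEproof}

For an edge set $\mathtt F$, let $\mathtt G/\mathtt F$ be the multigraph whose vertices are the components of the spanning subgraph $\mathtt F$ and whose edges are the edges outside $\mathtt F$.
Loops and parallel edges count as cycles.

\begin{lemma} \label{lem:girth}
W.h.p., for every $\mathtt F$ whose components have at most $n^{1/10}$ nodes, one can delete $2n/\sqrt{\log n}$ or fewer edges of $\mathtt G/\mathtt F$ so that no cycle of length at most four remains.
\end{lemma}
\begin{IEEEproof}
Fix the variable sockets of $\mathtt F$, in one of $2^\xi$ ways, and expose their partners.
If the components are small enough, expose the other edges one at a time.
Call an edge \emph{closing} if its ends were already within distance three in the contracted graph.
At each step, $O(n^{2/5})$ check sockets give a closing edge.
So, except in the last $n^{9/10}$ steps, an edge is closing with conditional probability $O(n^{-1/2})$.
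For $r=\lceil n/\sqrt{\log n}\rceil$, the probability that some $\mathtt F$ has $r$ such closing edges is at most $4^\xi O(n^{-1/2})^r=o(1)$.
Delete the closing edges and the last $n^{9/10}$ edges.
This suffices, because the last exposed edge of a short cycle is closing.
\end{IEEEproof}

From now on, $\mathtt G$ satisfies Lemma \ref{lem:girth}, and Lemma \ref{lem:sparse} for two values of $\theta$ that depend only on $\gamma$ and $\delta$.
No further randomness of $\mathtt G$ is used, so the conclusions hold for all parity sets at once.

\subsection{Directed Cutsize and Expanders}
Fix a parity set $P$ and a perfect matching between $P$ and the check nodes.
Define a digraph $\Gamma$ on the variable nodes as follows.
Each non-matching edge between $u$ and the check node matched to $v$ gives an arc $u\to v$, whose \emph{weight} is minus its label.
The check equation then says that the symbol at $v$, multiplied by the label of its matching edge, is the weighted sum of the symbols at its in-neighbors.

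A vertex of $P$ has out-degree $\gamma-1$ and in-degree $\delta-1$.
The other vertices, called \emph{message vertices}, have out-degree $\gamma$ and in-degree zero.
Applying Lemma \ref{lem:sparse} to a set together with its matched check nodes gives
\begin{equation}
 \cU\subseteq P,\ |\cU|\le\lambda(\theta)m
 \quad\Longrightarrow\quad
 \cU\text{ spans at most }(1+\theta)|\cU|\text{ arcs}. \label{eq:sparse}
\end{equation}

The \emph{directed cutsize} of an ordered partition of a digraph is the number of arcs from a later part to an earlier part.
A digraph is a \emph{$\kappa$-expander} if every set $\cU$ of at most half of the vertices has at least $\kappa|\cU|$ entering arcs and at least $\kappa|\cU|$ leaving arcs.
Suppose that a $\kappa$-expander has $\nu\ge2$ vertices and all in- and out-degrees at most $\Delta$.
Breadth-first search in both directions shows that its diameter is $O((\Delta/\kappa)\log\nu)$.
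By Hoffman's theorem, it has a circulation with values in $[1,\Delta/\kappa]$.

\begin{lemma} \label{lem:exp}
Let $0<\lambda<1$.
Suppose that every ordered partition of a digraph on $\nu$ vertices into parts of size at most $\lambda\nu$ has directed cutsize at least $b>0$.
Then some set of more than $\lambda\nu$ vertices induces a $\kappa$-expander with $\kappa=b/(\nu\log_2(2/\lambda))$.
\end{lemma}
\begin{IEEEproof}
Suppose not, and start from the partition with one part.
A part larger than $\lambda\nu$ contains a set $\cU$, of at most half its size, that violates expansion.
Split the part into $\cU$ and the rest, ordered so that fewer than $\kappa|\cU|$ backward arcs are created, and charge $\kappa$ to each vertex of $\cU$.
Repeat until all parts are small.
Each vertex is charged fewer than $\log_2(2/\lambda)$ times, so the final directed cutsize is less than $b$, a contradiction.
\end{IEEEproof}

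\begin{lemma} \label{lem:res}
There are constants $\alpha,\kappa_0>0$ and a set $\cC\subseteq P$ with $|\cC|\ge2\alpha m$ that induces a $\kappa_0$-expander and has the following property.
For every vertex set $\cZ$ with $|\cZ|\le\alpha m$, some $\cC'\subseteq\cC\setminus\cZ$ with $|\cC'|\ge\alpha m$ induces a digraph of diameter $O(\log n)$.
Moreover, a path of length $O(1)$ leads from a message vertex to $\cC'$, avoids $\cZ$, and meets $\cC'$ only in its last vertex.
\end{lemma}
\begin{IEEEproof}
Let $\lambda_0=\lambda(1/2)$.
In an ordered partition of $P$ into parts of size at most $\lambda_0m/2$, some final segment $\cU$ has $\lambda_0m/2\le|\cU|\le\lambda_0m$.
By \eqref{eq:sparse} and $\gamma\ge3$, at least $|\cU|/2$ arcs leave $\cU$, and they all go backward.
Lemma \ref{lem:exp} gives a $\kappa_0$-expander $\cC$ with $|\cC|>\lambda_0m/2$.

Choose $\alpha$ small in terms of $\lambda_0$, $\kappa_0$ and $\delta$.
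Consider an ordered partition of $\cC\setminus\cZ$ in which each part has at most a quarter of the vertices.
Some final segment $\cU$ has between a quarter and a half of them.
The directed cutsize is thus at least $\kappa_0|\cU|-\delta|\cZ|\ge\kappa_0|\cC|/10$.
Lemma \ref{lem:exp} gives an $\Omega(1)$-expander $\cC'$ with $|\cC'|\ge|\cC|/5$.

Finally, let $\cC'\subseteq\cU\subseteq P\setminus\cZ$.
Of the $(\delta-1)|\cU|$ arcs that end in $\cU$, at most $(\gamma-1)|\cU|$ start in $\cU$, and at most $\gamma|\cZ|\le|\cU|/2$ start in $\cZ$.
So $\cU$ has at least $|\cU|/(2\gamma)$ in-neighbors outside $\cU\cup\cZ$.
Hence backward breadth-first search from $\cC'$, avoiding $\cZ$, reaches a message vertex in $O(1)$ steps.
A shortest such path has the required properties.
\end{IEEEproof}

\subsection{Extraction of a Flat Profile}
\begin{definition}[Flat profile]
Fix a constant $C_0\ge1$.
A non-negative $N\times N$ matrix $(s_{ij})$ with support $E$ is a \emph{$D$-flat profile} if $N\le D^{25}$ and:
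\begin{itemize}
\item $1/(C_0D)\le s_{ij}\le C_0/D$ for $(i,j)\in E$;
\item all row and column sums are within $D^{-1/3}$ of $1$;
\item the supports of two distinct rows share at most one column.
\end{itemize}
We denote by $\cA(E)$ the set of invertible real matrices supported on the union of $E$ and the diagonal.
\end{definition}

Each row and column has $\Theta(D)$ positions in $E$, so $|E|=\Theta(ND)$.
In the next proposition, $C_0$ depends only on $\gamma$ and $\delta$, and labels may be zero.

\begin{proposition} \label{prop:contract}
Let $D=\lceil n^{1/25}\rceil$.
For every parity set $P$, there are a $D$-flat profile with $\Omega(n)\le|E|\le\xi$ and an $N\times N$ submatrix $\mat T'$ of $\mat T_P$ with the following property.
For each $\mat A\in\cA(E)$ there are real labelings $\bs x_\epsilon$, with $\mat H_P(\bs x_\epsilon)$ non-singular for small $\epsilon>0$, such that
\begin{equation}
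 \lim_{\epsilon\to0}\epsilon\,\mat T'(\bs x_\epsilon)=\mat A^{-1}. \label{eq:limit}
\end{equation}
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: pieces.}
Let $N_0=\lfloor\alpha m/(3D)\rfloor$.
We choose strongly connected sets $\cQ_1,\dots,\cQ_{N_0}\subseteq\cC$, called \emph{pieces}, with $D\le|\cQ_i|\le2D$.
Each has an \emph{input path} of length $O(1)$ from a message vertex, which meets the piece only in its last vertex.
Different pieces, with their input paths, are disjoint.

To choose the next piece, apply Lemma \ref{lem:res} with $\cZ$ the set of vertices used so far.
Start from the end of the path given by the lemma.
Add closed walks of length $O(\log n)$ in $\cC'$ through this vertex and a new vertex, until there are at least $D$ vertices.
Throughout, $|\cZ|\le3DN_0\le\alpha m$.
The union $\cQ$ of the pieces satisfies $\alpha m/4\le|\cQ|\le|\cC|/2$.

\emph{Step 2: bridges.}
After scaling, $\cC$ has a circulation with values in $[\kappa_0/\delta^2,1/\delta]$.
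Contract each piece and remove the arcs inside it.
The circulation respects capacity one on every arc and on every vertex outside $\cQ$.
Its total value on the arcs that start in a piece is at least $\kappa_0^2|\cQ|/\delta^2\ge\beta m$, for a constant $\beta\in(0,1)$.
Hence some integral circulation has the same two properties.

This gives at least $\beta m$ paths from a piece to a piece, called \emph{bridges}, whose interiors avoid $\cQ$ and each other.
Let $\cB_0$ be the digraph on the pieces with one arc per bridge.
At each piece, the in-degree equals the out-degree and is at most $2\delta D$.

Discard the bridges with more than $D$ interior vertices, and those whose interior meets an input path.
There are $O(n/D)$ of them.
Let $\mathtt F$ consist of the matching edges, the arcs inside pieces, and all but the last arc of each remaining bridge.
Its components have $O(D^2)\le n^{1/10}$ nodes, and different pieces lie in different components.
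By Lemma \ref{lem:girth}, discarding $o(n)$ more bridges leaves a digraph $\cB_1$ whose underlying multigraph has no cycle of length at most four.

\emph{Step 3: the directed cutsize of $\cB_1$.}
Put $\lambda_1=\lambda(\beta/4)$ and $\lambda_2=\beta\lambda_1/(16\delta)$.
Take an ordered partition of the pieces into parts of at most $\lambda_2N_0$ pieces.
Merge consecutive parts into $K\le1+1/\lambda_2$ groups of at most $2\lambda_2N_0$ pieces.
Call a bridge of $\cB_0$ \emph{internal} if both ends are in the same group.

For a group, let $\cU$ be the union of its pieces and its internal bridges.
These sets are disjoint for different groups.
A piece spans at least as many arcs as it has vertices, and a bridge has one more arc than it has interior vertices.
So if $|\cU|\le\lambda_1m$, then \eqref{eq:sparse} bounds the number of internal bridges by $\beta|\cU|/4$.
There are at most $1/\lambda_1$ other groups, and each has at most $4\delta\lambda_2m$ internal bridges.
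In total, at most $\beta m/2$ bridges are internal.

Therefore one of the cuts between consecutive groups is crossed by at least $\beta m/(2K)$ bridges.
Exactly half of the bridges crossing it go backward, because in-degrees equal out-degrees in $\cB_0$.
All but $o(n)$ of them survive in $\cB_1$.
Thus the directed cutsize in $\cB_1$ is $\Omega(n)=\Omega(N_0D)$.
By Lemma \ref{lem:exp}, $\cB_1$ has an induced $\Omega(D)$-expander $\cB_2$ on $\Omega(N_0)$ pieces.

\emph{Step 4: the profile.}
The digraph $\cB_2$ has a circulation with values in $[1,O(1)]$.
Let $\phi_{ij}$ be its value on the arc $j\to i$, or zero if there is no such arc.
Put $\phi_i=\sum_j\phi_{ij}=\sum_j\phi_{ji}=\Theta(D)$, $\phi^*=\max_i\phi_i$ and $\rho_i=\phi_i/\phi^*=\Omega(1)$.
Keep each piece $i$ independently with probability $\rho_i$, and set
\[
 s_{ij}=\frac{\phi_{ij}}{\phi^*\rho_i\rho_j}.
\]
For each $i$, the sums of $s_{ij}$ and of $s_{ji}$ over the kept $j$ have mean one.
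Each has $O(D)$ independent terms of size $O(1/D)$.
By Hoeffding's inequality, it deviates by more than $D^{-1/3}$ with probability $\exp(-\Omega(D^{1/3}))$.
So some outcome has no such deviation and keeps $N=\Omega(N_0)$ pieces.
As $\cB_1$ has no short cycles, the kept pieces give a $D$-flat profile with zero diagonal.
Each position of $E$ corresponds to exactly one bridge, and $|E|=\Theta(ND)=\Omega(n)$.

\emph{Step 5: the labeling.}
Number the kept pieces $1,\dots,N$.
Give the arcs inside $\cQ_i$ positive weights that sum to one at each head.
They form an irreducible stochastic matrix $\mat W_i$, with a positive stationary distribution $\pi_i$.
Label the matching edges of $\cQ_i$ by $1+\epsilon A_{ii}$, and all other matching edges by $1$.

On bridges of $\cB_2$ between kept pieces and on input paths of kept pieces, give weight one to every arc but the last.
A last arc that enters $v\in\cQ_i$ gets weight $-\epsilon A_{ij}/\pi_i(v)$ if it ends a bridge from $\cQ_j$, and weight $1/\pi_i(v)$ if it ends the input path.
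All remaining arcs get weight zero.

Let $\bs u'$ be the symbols at the starts of the $N$ input paths, and let $\bs y$ be the symbols in the kept pieces.
The other parity symbols are eliminated by substitution, and the check equations become
\[
 (\mat I-\mat W+\epsilon\mat B)\bs y=\mat C\bs u',\qquad \mat W=\mathrm{diag}[\mat W_1,\dots,\mat W_N],
\]
with $\mat B$ and $\mat C$ independent of $\epsilon$.
Let the $i$-th column of $\mat U$ be the indicator of $\cQ_i$, and let the $i$-th column of $\mat V$ be $\pi_i$.
By construction, $\mat V^T\mat U=\mat V^T\mat C=\mat I$ and $\mat V^T\mat B\mat U=\mat A$.
The matrix $\mat I-\mat W$ vanishes on $\operatorname{im}\mat U$ and acts invertibly on the complement $\ker\mat V^T$.
Block inversion shows that the system is non-singular for small $\epsilon>0$, and that
\[
 \epsilon(\mat I-\mat W+\epsilon\mat B)^{-1}\to\mat U\mat A^{-1}\mat V^T .
\]
Thus $\epsilon\bs y\to\mat U\mat A^{-1}\bs u'$.
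Reading one symbol from each piece gives \eqref{eq:limit}.
\end{IEEEproof}

\section{Growth of the Number of Independent Monomials \label{sec:growth}}
In this section we count the independent polynomials in the entries of $\mat A^{-1}$.
Fix a $D$-flat profile, and put $w=|E|$ and $L=\log D$.
All estimates are for $D\to\infty$ and are uniform once $C_0$ is fixed.

\subsection{Resolvent of a Gaussian Matrix}
For a real $N\times N$ matrix $\mat A$ and $\eta>0$, define
\[
 \mat X=\begin{pmatrix}\mat O&\mat A\\ \mat A^T&\mat O\end{pmatrix},\qquad
 \mat R=(\mat X-\mathrm i\eta\mat I)^{-1},\qquad
 f_\eta(\mat A)=\eta\mat R .
\]
We regard $f_\eta(\mat A)$ as a point of a real Euclidean space.
The matrix
\[
 \mat Y:=\operatorname{Im}\mat R=\eta(\mat X^2+\eta^2\mat I)^{-1}=\eta\mat R^*\mat R=\eta\mat R\mat R^*
\]
is block diagonal.
Both $\mat R$ and $\mat Y$ have operator norm at most $1/\eta$.
With $v_a:=Y_{aa}>0$, we have $R_{aa}=\mathrm iv_a$ and
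\begin{equation}
 \textstyle\sum_b|R_{ab}|^2=v_a/\eta. \label{eq:ward}
\end{equation}

We index the rows of $\mat A$ by $1,\dots,N$ and its columns by $N+1,\dots,2N$, and extend $(s_{ab})$ symmetrically to the positions of $\mat X$.
Now let $A_e=\sqrt{s_e}\,g_e$ for $e\in E$, with all other entries zero, where $\bs g\in\mathbb R^E$ is standard Gaussian.
Derivatives are taken with respect to $\bs g$.
Put $\sigma=1/(4\sqrt{C_0D})$.

\begin{lemma} \label{lem:law}
Let $D^{-1/100}\le\eta\le1$.
\begin{enumerate}
\item With probability at least $1-\exp(-D^{0.05})$,
\begin{equation}
 1/2\le v_a\le2\quad\text{and}\quad|R_{ab}|\le D^{-0.45}\quad\text{for all }a\ne b. \label{eq:law}
\end{equation}
\item If \eqref{eq:law} holds, the Jacobian $\nabla f_\eta$ has $w-o(w)$ singular values that are at least $2\sigma$.
\item $\expect\|\nabla f_\eta\|^2=O(N)$ and $\expect\|\nabla^2f_\eta\|^2=O(N/\eta)$.
\end{enumerate}
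\end{lemma}
\begin{IEEEproof}
1) Each $R_{ab}$ is a Lipschitz function of $\bs g$ with constant $\eta^{-2}\sqrt{C_0/D}=O(D^{-0.48})$.
So its variance is $O(D^{-0.96})$.
Since $N\le D^{25}$, all entries are within $D^{-0.45}$ of their means with the stated probability.
Changing the sign of row $a$ and column $a$ preserves the law of $\mat X$, so $\expect R_{ab}=0$ for $a\ne b$.

Put $\bar v_a=\expect v_a$.
Gaussian integration by parts gives $\expect[X_{ab}R_{ba}]=s_{ab}\expect[v_av_b-R_{ab}^2]$.
The diagonal of $(\mat X-\mathrm i\eta\mat I)\mat R=\mat I$ therefore yields
\[
 \bar v_a\Bigl(\eta+\sum_bs_{ab}\bar v_b\Bigr)=1+O(D^{-0.96}).
\]
Let $v_+$ and $v_-$ be the largest and the smallest $\bar v_a$.
Both are at most $1/\eta$, so
\[
 v_+(\eta+v_-)\le1+O(\eta^{-2}D^{-1/3}),\qquad
 v_-(\eta+v_+)\ge1-O(\eta^{-2}D^{-1/3}).
\]
Subtracting gives $v_+-v_-=O(\eta^{-3}D^{-1/3})=o(1)$.
Also $v_-^2\le1+o(1)$ and $v_+(1+v_+)\ge1-o(1)$.
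Hence every $\bar v_a$ lies in $[0.6,1.1]$.

2) For $e=(a,b)\in E$, let $\mat J_e$ have ones at $(a,b)$ and $(b,a)$ and zeros elsewhere.
Then $\partial_ef_\eta=-\eta\sqrt{s_e}\,\mat R\mat J_e\mat R$.
For $e'=(a',b')\in E$ we get
\begin{equation}
 \langle\partial_ef_\eta,\partial_{e'}f_\eta\rangle=\sqrt{s_es_{e'}}\,M_{ee'},\qquad
 M_{ee'}:=\tr(\mat J_e\mat Y\mat J_{e'}\mat Y)=2Y_{aa'}Y_{bb'}. \label{eq:gram}
\end{equation}
The diagonal entries of $\mat M$ are at least $1/2$.
We claim that $\sum_{e\ne e'}M_{ee'}^2=o(w)$.

Two columns share at most one row.
So the terms with $a=a'$ contribute $O(\|\mat Y\|^2)=O(N/\eta^2)=o(w)$, and so do the terms with $b=b'$.
For the remaining terms, fix $e$.
Put $p_{a'}=Y_{aa'}^2$ and $q_{b'}=Y_{bb'}^2$ for $a'\ne a$ and $b'\ne b$, and put $p_a=q_b=0$.
These vectors have $\ell_1$ norm at most $\eta^{-2}\le D^{0.02}$ and entries at most $D^{-0.9}$.
Hence $\|\bs p\|_2^2,\|\bs q\|_2^2\le D^{-0.88}$.
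If $\mat E$ is the indicator matrix of $E$, then
\[
 \|\mat E\bs q\|_2^2\le O(D)\|\bs q\|_2^2+\|\bs q\|_1^2=O(D^{0.12}).
\]
So these terms contribute $4\bs p^T\mat E\bs q=O(D^{-0.38})$ for each $e$, which proves the claim.
By Weyl's inequality, all but $o(w)$ eigenvalues of $\mat M$ are at least $1/4$.
Now use $s_e\ge1/(C_0D)$.

3) Let $v^*=\max_av_a$.
By part 1) and $v^*\le1/\eta$, we have $\expect(v^*)^3=O(1)$.
The first bound follows from \eqref{eq:gram}.
Next,
\[
 \partial_e\partial_{e'}f_\eta=\eta\sqrt{s_es_{e'}}\,(\mat R\mat J_e\mat R\mat J_{e'}\mat R+\mat R\mat J_{e'}\mat R\mat J_e\mat R)
\]
is a sum of eight matrices of rank at most one.
By \eqref{eq:ward}, each has squared norm at most $s_es_{e'}(v^*)^2|R_{kl}|^2$, where $k$ is an end of $e$ and $l$ is an end of $e'$.
Summing over $e$ and $e'$ gives $\|\nabla^2f_\eta\|^2=O((v^*)^2\|\mat R\|^2)=O((v^*)^3N/\eta)$.
\end{IEEEproof}

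\subsection{Separation at Many Scales}
Lemma \ref{lem:law} shows that $f_\eta$ is nearly affine under random perturbations much smaller than $\sqrt\eta$, and that it responds to almost all $w$ directions.
We now use this at many values of $\eta$.
Define
\[
 J=\Bigl\lceil\frac{L}{800\log L}\Bigr\rceil,\qquad
 \epsilon_j=L^{-4j},\qquad
 \eta_j=L^8\epsilon_j^2,\qquad
 r_j=\epsilon_j\sqrt N L^{-3},\qquad
 f_j=f_{\eta_j}.
\]
Then $J\le L$, $L^J\ge D^{1/800}$, and $D^{-1/100}\le\eta_j\le1$ for $1\le j\le J$.

\begin{lemma} \label{lem:pack}
The set $\cA(E)$ contains $\cN=\lceil D^{w/800}/2\rceil$ matrices with the following properties.
Each satisfies $v_a\le3$ for all $a$ at $\eta_1,\dots,\eta_J$.
Any two of them satisfy $\|f_j(\mat A)-f_j(\mat A')\|>r_j$ for some $1\le j\le J$.
\end{lemma}
\begin{IEEEproof}
Write $\bs g=\bs z_0+\dots+\bs z_{J+1}$ with independent centered Gaussian vectors, chosen so that $\bs y_j:=\bs z_j+\dots+\bs z_{J+1}$ has covariance $\epsilon_j^2\mat I$.
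Let $\cF_j$ be generated by $\bs z_0,\dots,\bs z_{j-1}$.
For $1\le j\le J$, put
\[
 \bar f_j=\expect[f_j\mid\cF_j],\qquad \mat B_j=\expect[\nabla f_j\mid\cF_j].
\]
Apply the Poincar\'e inequality in $\bs y_j$, first to $\nabla f_j$ and then to $f_j-\mat B_j\bs y_j$.
By part 3) of Lemma \ref{lem:law},
\begin{align*}
 \expect\|\nabla f_j-\mat B_j\|^2&\le\epsilon_j^2\,\expect\|\nabla^2f_j\|^2=O(NL^{-8}),\\
 \expect\|f_j-\bar f_j-\mat B_j\bs y_j\|^2&\le\epsilon_j^2\,\expect\|\nabla f_j-\mat B_j\|^2=O(\epsilon_j^2NL^{-8}).
\end{align*}
Also $\expect\|\mat B_j\bs y_{j+1}\|^2=\epsilon_{j+1}^2\expect\|\mat B_j\|^2=O(\epsilon_j^2NL^{-8})$.

Call an outcome \emph{good} if, for all $1\le j\le J$, the bounds \eqref{eq:law} hold at $\eta_j$ and
\[
 \|\nabla f_j-\mat B_j\|^2\le NL^{-6},\qquad\|f_j-\bar f_j-\mat B_j\bs z_j\|\le r_j .
\]
By Markov's inequality, the outcome is good with probability $1-O(JL^{-2})\ge1/2$.
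For a good outcome, $\nabla f_j-\mat B_j$ has at most $NL^{-6}/\sigma^2=o(w)$ singular values above $\sigma$.
By part 2) of Lemma \ref{lem:law}, $\mat B_j$ then has at least $w'=\lceil w/2\rceil$ singular values that are at least $\sigma$.

Fix any matrix $\mat A'$.
Let $\mathcal D_j$ be the event that $\mat B_j$ has $w'$ such singular values and that
\[
 \|\bar f_j+\mat B_j\bs z_j-f_j(\mat A')\|\le2r_j .
\]
This event belongs to $\cF_{j+1}$.
Given $\cF_j$, it confines a fixed $w'$-dimensional orthogonal projection of $\bs z_j$ to a ball of radius $4r_j/\sigma=O(\epsilon_j\sqrt wL^{-3})$.
The coordinates of $\bs z_j$ have standard deviation at least $\epsilon_j/2$, and a ball of radius $r$ in $\mathbb R^{w'}$ has volume at most $(2\pi er^2/w')^{w'/2}$.
Hence
\[
 \Pr[\mathcal D_j\mid\cF_j]\le O(L^{-3})^{w'}\le L^{-w}.
\]
A good outcome with $\|f_j(\mat A)-f_j(\mat A')\|\le r_j$ for all $j$ lies in every $\mathcal D_j$.
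Such outcomes therefore have probability at most $L^{-wJ}\le D^{-w/800}$.

Thus we can greedily choose $\cN$ good outcomes that are pairwise separated.
Add a small multiple of the identity to make the matrices invertible.
By continuity, separation persists and $v_a\le3$.
\end{IEEEproof}

\subsection{From Separation to Independence}
\begin{proposition} \label{prop:hilbert}
For large $D$, the polynomials of degree at most $wL^{17}$ in the entries of $\mat A^{-1}$ span a space of real functions on $\cA(E)$ of dimension at least $D^{w/800}/8$.
\end{proposition}
\begin{IEEEproof}
Let $\psi_\eta(\mat A)$ be the vector of all minors of $\eta\mat A^{-1}$, including the empty minor $1$, scaled to unit length.
We bound first the inner products of these vectors and then their degrees.

Up to fixed signs and scaling, $\psi_\eta(\mat A)$ lists the maximal minors of $\binom{\mat A}{\eta\mat I}$.
The orthogonal projection onto the column space of this matrix is
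\[
 \bs\Pi=\begin{pmatrix}
 \mat I-\eta^2(\mat A\mat A^T+\eta^2\mat I)^{-1}&\eta\mat A(\mat A^T\mat A+\eta^2\mat I)^{-1}\\
 \eta(\mat A^T\mat A+\eta^2\mat I)^{-1}\mat A^T&\eta^2(\mat A^T\mat A+\eta^2\mat I)^{-1}
 \end{pmatrix}.
\]
Comparing its blocks with those of $f_\eta=\eta(\mat X+\mathrm i\eta\mat I)(\mat X^2+\eta^2\mat I)^{-1}$ gives $\|\bs\Pi-\bs\Pi'\|=\|f_\eta(\mat A)-f_\eta(\mat A')\|$.
Let $\vartheta_1,\dots,\vartheta_N$ be the principal angles between the two column spaces, so that $\|\bs\Pi-\bs\Pi'\|^2=2\sum_i\sin^2\vartheta_i$.
The Cauchy--Binet formula gives
\begin{equation}
 |\langle\psi_\eta(\mat A),\psi_\eta(\mat A')\rangle|=\prod_i\cos\vartheta_i
 \le\exp\bigl(-\tfrac14\|f_\eta(\mat A)-f_\eta(\mat A')\|^2\bigr). \label{eq:overlap}
\end{equation}

The squared coordinates of $\psi_\eta(\mat A)$ form a probability distribution on minors.
The sum of the squared $k\times k$ minors of $\eta\mat A^{-1}$ is the coefficient of $z^k$ in $\det(\mat I+z\eta^2(\mat A\mat A^T)^{-1})$.
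Taking the logarithmic derivative at $z=1$, we find that the mean degree of a minor is
\begin{equation}
 \eta^2\tr(\mat A\mat A^T+\eta^2\mat I)^{-1}=\eta\sum_{a\le N}v_a. \label{eq:mean}
\end{equation}

For each matrix from Lemma \ref{lem:pack}, form the unit vector
\[
 \Psi(\mat A)=\bigotimes_{j=1}^J\psi_{\eta_j}(\mat A)^{\otimes k_j},\qquad k_j=\lceil4wL/r_j^2\rceil .
\]
By \eqref{eq:overlap}, any two of these vectors have inner product at most $e^{-wL}\le1/\cN$ in absolute value.
So their Gram matrix has operator norm at most $2$.

Each coordinate of $\Psi(\mat A)$ is a homogeneous polynomial in the entries of $\mat A^{-1}$, times a positive factor common to all coordinates.
By \eqref{eq:mean} and $\eta_jN/r_j^2=L^{14}$, the mean degree is at most
\[
 \sum_{j=1}^J3\eta_jNk_j\le J(3N+12wL^{15})\le wL^{17}/2 .
\]
Delete the coordinates of degree above $wL^{17}$.
By Markov's inequality, each vector keeps squared length at least $1/2$.
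The new Gram matrix has trace at least $\cN/2$ and operator norm at most $2$, so its rank is at least $\cN/4$.
Removing the positive factors does not change this rank.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:dim}]
Take the profile from Proposition \ref{prop:contract}.
For large $n$ we have $wL^{17}\le n\log^{18}n$, and $h:=\lceil D^{w/800}/8\rceil\ge n^{c_0n}$ for a constant $c_0>0$.
By Proposition \ref{prop:hilbert}, there are monomials $\mu_1,\dots,\mu_h$ of degree at most $wL^{17}$ and matrices $\mat A_1,\dots,\mat A_h\in\cA(E)$ such that the matrix $(\mu_k(\mat A_l^{-1}))$ is non-singular.
Let $\bs x_{l,\epsilon}$ be the labelings in \eqref{eq:limit} for $\mat A_l$.
For small $\epsilon$, the matrix $\bigl(\epsilon^{\deg\mu_k}\mu_k(\mat T'(\bs x_{l,\epsilon}))\bigr)$ is also non-singular.
Hence the rational functions $\mu_k(\mat T'(\bs x))$ are linearly independent.
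\end{IEEEproof}

\section{Encoders of Constant Depth \label{sec:const}}
At constant depth, a routing argument gives a polynomial gap in every characteristic.
It is an algebraic form of the bound of Pippenger and Yao for rearrangeable networks \cite{PY}.

\begin{theorem}
Fix $\delta>\gamma\ge3$ and $d\ge1$.
Draw $\mathtt G$ from $\ens(n,\gamma,\delta)$, and draw the labels independently and uniformly from a finite set of at least $2^{n^3}$ non-zero elements of any field $\mathbb F$.
Then w.h.p.\ every systematic linear encoder of depth at most $d$ has size $\Omega(n^{1+1/d}/\log n)$.
\end{theorem}
\begin{IEEEproof}
Fix $P$, and let $t=\lfloor c_1n/\log n\rfloor$ for a small constant $c_1>0$.
We build $t$ disjoint paths in $\Gamma$.
At step $i$, apply Lemma \ref{lem:res} with $\cZ$ the union of the earlier paths.
It gives $\cC'$ and a path from a message vertex $u_i$.
Choose any $v_i\in\cC'$, and extend the path to $v_i$ by a shortest path inside $\cC'$.
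Each path has length $O(\log n)$, so $|\cZ|\le\alpha m$ throughout.
Make every choice except that of $v_i$ by a fixed rule.
Then $u_i$ is determined by $v_1,\dots,v_{i-1}$, so the set $\{(v_i,u_i)\}_{i\le t}$ determines the whole sequence.
We obtain at least $(\alpha m)^t$ different sets.

For one such set, label all matching edges by $1$, and give weight one to the arcs of the paths and weight zero to the other arcs.
On each path of length at least two, change the first weight to an indeterminate $z$ and the last to $1/z$.
Then $\det\mat H_P=\pm1$, and $\mat T_P$ has entry $1$ at each $(v_i,u_i)$ and entry $z$ or $0$ elsewhere.
At $z=0$, the monomial $\prod_i(\mat T_P)_{v_iu_i}$ of this set equals one, and the monomials of all other sets vanish.
So these monomials are linearly independent over $\mathbb F$.

Now take a layout of depth at most $d$ and size $S<dt((\alpha m)^{1/d}/e-1)$.
Then
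\[
 \binom{S+dt}{dt}\le\Bigl(e+\frac{eS}{dt}\Bigr)^{dt}<(\alpha m)^t .
\]
So a non-trivial combination $F$ of the monomials vanishes identically on the matrix computed by the layout.
The non-zero polynomial $(\det\mat H_P)^tF(\mat T_P)$ has degree $mt$ and vanishes at every encoded labeling.
The union bound from Corollary \ref{cor:main} completes the proof.
\end{IEEEproof}

\section{Conclusion \label{sec:conc}}
Random regular LDPC codes with $\delta>\gamma\ge3$ and generic labels, in characteristic zero or very large characteristic, have no systematic linear encoder of linear size and depth $n^{o(1)}$.
For these codes, the graph structure that obstructs block-diagonalization thus limits every such encoder.

Three cases remain open: binary and other small alphabets, non-systematic encoders, and encoders of unrestricted depth.
The first of these needs a replacement for Section \ref{sec:growth}, which uses the geometry of the real numbers.
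There is also a polynomial gap between Corollary \ref{cor:main} and the upper bound that follows from \cite{EGGSV}.

\end{document}
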